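# Schwarz and interior point methods for box-constrained time reversal of periodic advection-diffusion, uniformly in the Péclet number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of recovering the initial state of an advection-diffusion equation by minimizing $\frac12\|\mathcal Ku-f\|^2+\frac\beta2\|u\|^2$ under box constraints. We assume that the domain is periodic, the coefficients are analytic in space, and the observed region satisfies a cone condition on the scale of the diffusion length. The control is discretized by an $N$-point quadrature rule that resolves this length, and forward and adjoint solves are treated as exact black boxes. The optimality gap can then be reduced by a factor $\varepsilon$ with $O(\log^p(4/\beta)+\log(1/\varepsilon))$ solves and $O(N\log^p(4/\beta)\log(1/\varepsilon))$ further real-arithmetic operations. Here $p$ depends only on the dimension, and the constants are independent of the diffusivity, the bounds and the data. We also construct a preconditioner with uniformly bounded condition number for all interior point systems. If each diffusion cell contains polylogarithmically many nodes, a standard primal-dual method needs only polylogarithmically many Newton steps per digit, however large $N$ is. For $C^\infty$ coefficients the results hold with $\beta^{-o(1)}$ in place of the powers of $\log(4/\beta)$.

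## 1. Introduction

This work concerns the cost of solving the control-constrained problem

$$\text{minimize}\quad \tfrac12\|\mathcal Ku-f\|^2+\tfrac\beta2\|u\|^2,\qquad \underline u\le u\le\overline u, \tag{1.1}$$

where $0<\beta\le1$ and $\mathcal Ku$ consists of later observations of the solution of

$$\partial_ty+b\cdot\nabla y+cy=\kappa\nabla\cdot(a\nabla y)\ \text{ on }\Omega\times(0,1],\qquad y(\cdot,0)=u. \tag{1.2}$$

Here $\Omega=\mathbb R^d/\mathbb Z^d$, the coefficients depend on $x$ and $t$, and $0<\kappa\le 1$. The Péclet number is $1/\kappa$, and $\sigma=\sqrt\kappa$ is the *diffusion length*. We have two situations in mind.

*Example* A: **Time reversal and deblurring.** The whole final state is observed, so $\mathcal Ku=y(\cdot,1)$. The operator $\mathcal K$ is a transport combined with a spatially varying blur of width about $\sigma$.

*Example* B: **Contaminant identification.** The concentration is recorded over a time window on a union of balls of radius at least $\sigma$. This is a finite-aperture version of the problem in [1].

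For the unconstrained problem, Drăgănescu and Dupont [9] constructed multigrid preconditioners that improve as the mesh size $h$ decreases. Drăgănescu and Petra [10], whose work is our starting point, extended them to the operators $\mathcal D_\lambda+\mathcal K^*\mathcal K$ of interior point methods (IPMs), where $\mathcal D_\lambda$ is multiplication by a function $\lambda\ge\beta$. For active-set methods see [11]. The bound in [10] on the spectral distance is $Ch^2\|\lambda^{-1/2}\|_{W^2_\infty}$. It deteriorates as the IPM approaches the solution, and $C$ depends on the $L^2$-to-$H^2$ norm of $\mathcal K$, which is of order $1/\kappa$. The quantity that [10] ultimately seeks to reduce is the total number of fine-scale applications of $\mathcal K$, and this is studied there only numerically.

The difficult regime is the one with informative data, where both $\kappa$ and $\beta$ are small. Accelerated projected gradient methods guarantee $O(\beta^{-1/2})$ solves per digit [14]. Low-rank methods [12] use as many solves as the numerical rank of $\mathcal K$, which in Example A is at least of order $\kappa^{-d/2}$. The general theory of IPMs gives $O(\sqrt N)$ Newton steps per digit for short steps and $O(N)$ for long steps [19].

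Closest to our aim are the point spread function methods of Alger et al. [2, 3]. They approximate the unconstrained Hessian with few solves and perform well in experiments at high Péclet numbers. A sparse approximation of the Hessian does not settle the matter, however, since it leaves a large quadratic program with condition number up to order $1/\beta$. General results on the decay of inverses and sensitivities [8, 15] localize that program only on lengths that grow as a power of $1/\beta$.

The main contribution of this article is to show that the problem is local on a length $\sigma\log^p(4/\beta)$, whatever the constraints are. We assume analytic coefficients, a cone condition on the observed set, and a quadrature rule resolving $\sigma$ (Condition 2.1). With exact forward and adjoint solves we obtain the following, uniformly in $\kappa$.

- A one-level overlapping Schwarz preconditioner has bounded condition number for every IPM system (Theorem 5.3).
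- A long-step primal-dual IPM with exact Newton directions needs $O(N_\sigma\log^p(4/\beta))$ steps per digit, where $N_\sigma$ is the largest number of nodes in a cube of side $\sigma$ (Theorem 6.2).
- For any $N_\sigma$, the constrained problem can be solved with $O(\log^p(4/\beta))$ solves for setup, followed by $O(1)$ solves and $O(N\log^p(4/\beta))$ operations per digit (Theorem 6.3).

To our knowledge, no bound on the work that is linear in $N$, uniform in $\kappa$ and polylogarithmic in $1/\beta$ was available for this problem.

The key estimate says that multiplication by a slow plane wave is bounded in the energy norm of (1.1). For the undiscretized, fully observed heat equation this is easy to see. The Hessian is the Fourier multiplier $\beta+e^{-8\pi^2\kappa|k|^2}$, a plane wave shifts $k$, and the *logarithm* of the multiplier has Lipschitz constant $O(\sigma\sqrt{\log(4/\beta)})$. Most of our work consists in proving such an estimate for variable coefficients, partial observations and scattered nodes.

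Several tools are borrowed. Conjugation by exponentials goes back to Combes and Thomas [6], growing exponential Fourier weights to Foias and Temam [13], and probing by coloring to [7]. The passage from a stable splitting to a convergence rate follows standard Schwarz theory [17] and, for constraints, Tai [16]. One-level Schwarz methods were used for Gaussian interpolation in [20].

Section 2 defines the discrete problem, and Section 3 reduces the IPM step length to a matrix norm. The key estimate is Theorem 4.5. The preconditioner is built in Section 5 and applied to the constrained problem in Section 6.

## 2. Notation and discrete problem formulation

Vectors and matrices are written in bold. We write $|\mathbf u|$ for the Euclidean norm and $|\mathbf u|_{\mathbf A}^2=\mathbf u^*\mathbf A\mathbf u$. The induced matrix norms are $\|\cdot\|$ and $\|\cdot\|_{\mathbf A}$, and $\|\cdot\|_\infty$ is the largest absolute row sum. For functions, $\|\cdot\|$ is the $L^2$-norm and $\hat v(k)$, $k\in\mathbb Z^d$, are the Fourier coefficients.

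Fix $M\ge1$, a measurable set $\omega\subset\Omega$, and a probability measure $\nu$ on $[1/M,1]$. Let $\mathcal Ku$ be the solution of (1.2), regarded as an element of $L^2(\omega\times[1/M,1];dx\,d\nu)$. Let $x_1,\dots,x_N\in\Omega$ be nodes with positive weights $w_i$ of sum one.

**Condition 2.1.**

**[a]** The coefficients are real, and $a$ is symmetric with $a\ge M^{-1}I$. Moreover, one of the following holds.

- *Analytic case:* $a,b,c$ extend holomorphically in $x$ to $|\operatorname{Im}x|<1/M$, where they are continuous in $(x,t)$ and bounded by $M$. We put $\Lambda=\log(4/\beta)$.
- *Finite smoothness:* for an integer $\gamma\ge1$, their $x$-derivatives of order at most $2d+5+\gamma$ are continuous and bounded by $M$. We put $\Lambda=\beta^{-1/\gamma}$.

**[b]** Every point of $\omega$ is the vertex of a cone contained in $\omega$, of radius $\sigma/M$ and half-angle $1/M$.

**[c]** The nodes in any cube of side $\sigma$ have total weight at most $M\sigma^d$.

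We assume Condition 2.1 throughout. Part [c] holds, with a suitable $M$, for the lumped-mass weights of any mesh with $h\le\sigma$. It implies $\sigma^{-d}\le MN$.

The letter $C$ denotes positive constants depending only on $d$, $M$ and, in the second case, $\gamma$. The letter $p$ denotes exponents depending **only on $d$**. Thus for $C^\infty$ coefficients $\Lambda^p$ can be made an arbitrarily small power of $1/\beta$.

We replace the control by the measure $\sum_iw_iu(x_i)\delta_{x_i}$ and use the scaled unknowns $u_i=\sqrt{w_i}\,u(x_i)$. Define

$$\iota\mathbf u=\sum_i\sqrt{w_i}\,u_i\,\delta_{x_i},\qquad \mathbf K=\mathcal K\iota,\qquad \mathbf G=\mathbf K^*\mathbf K,\qquad \mathbf H=\beta\mathbf I+\mathbf G .$$

The discrete problem is

$$\text{minimize}\quad J(\mathbf u)=\tfrac12\|\mathbf K\mathbf u-f\|^2+\tfrac\beta2|\mathbf u|^2,\qquad \underline{\mathbf u}\le\mathbf u\le\overline{\mathbf u}, \tag{2.1}$$

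over an arbitrary nonempty box. Its solution is denoted by $\widehat{\mathbf u}$.

A *mat-vec* is an exact product with $\mathbf G$, that is, one forward and one adjoint solve. One further adjoint solve gives $\mathbf K^*f$. An *operation* is a real arithmetic operation, comparison, square root or integer part. The algorithms use $\kappa$ and the constants in Condition 2.1, but have no other access to the coefficients or to $\omega$.

## 3. Interior point methods and linear systems

In this section the bounds are finite and $\underline{\mathbf u}<\overline{\mathbf u}$. Products and quotients of vectors are componentwise. Put $\mathbf s_1=\mathbf u-\underline{\mathbf u}$ and $\mathbf s_2=\overline{\mathbf u}-\mathbf u$. Let $\mathcal N(\mu)$ be the set of triples $(\mathbf u,\mathbf v_1,\mathbf v_2)$ with

$$\mathbf H\mathbf u+\mathbf v_2-\mathbf v_1=\mathbf K^*f,\qquad \mathbf s_l,\mathbf v_l>0,\qquad \mu/2\le\mathbf s_l\mathbf v_l\le2\mu\quad(l=1,2).$$

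By weak duality, $J(\mathbf u)-J(\widehat{\mathbf u})\le4N\mu$ on $\mathcal N(\mu)$. To start, take the midpoint $\mathbf u$ of the box, put $\mathbf g=\nabla J(\mathbf u)$, and choose a positive $\mu_0\ge|\mathbf s_1\mathbf g|_\infty$. Then $\mathbf v_1=\mu_0/\mathbf s_1+\mathbf g_+$ and $\mathbf v_2=\mu_0/\mathbf s_2+\mathbf g_-$ give a point of $\mathcal N(\mu_0)$. We consider a standard long-step method (cf. [19]).

**Algorithm 1:** *One step from a point of $\mathcal N(\mu)$.*

1. Compute the Newton direction towards the central point with parameter $\mu/2$.
2. Take the largest step $\tau\in\{1,\frac12,\frac14,\dots\}$ that lands in $\mathcal N((1-\tau/2)\mu)$.
3. Set $\mu:=(1-\tau/2)\mu$.

With $\mathbf z_l=\mu/(2\mathbf s_l\mathbf v_l)-1$, the Newton equations are

$$\mathbf H\,\delta\mathbf u+\delta\mathbf v_2-\delta\mathbf v_1=0,\qquad \delta\mathbf s_l/\mathbf s_l+\delta\mathbf v_l/\mathbf v_l=\mathbf z_l .$$

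Eliminating the multipliers gives the type of system studied in [10]:

$$(\mathbf H+\mathbf D)\,\delta\mathbf u=\mathbf v_1\mathbf z_1-\mathbf v_2\mathbf z_2,\qquad \mathbf D=\operatorname{diag}(\mathbf v_1/\mathbf s_1+\mathbf v_2/\mathbf s_2). \tag{3.1}$$

We assume nothing about $\mathbf D$ beyond its sign. Define

$$\chi=\sup\big\{\|\mathbf D^{1/2}(\mathbf H+\mathbf D)^{-1}\mathbf D^{1/2}\|_\infty:\ \mathbf D\ge0\text{ diagonal}\big\}.$$

**Lemma 3.1.** *Every step of Algorithm 1 has $\tau\ge\frac1{16}(1+4\chi)^{-2}$.*

*Proof.* On $\mathcal N(\mu)$ we have $|z_{li}|\le1$, $v_{li}\le(2\mu D_{ii})^{1/2}$ and $1/s_{li}\le(2D_{ii}/\mu)^{1/2}$. Hence (3.1) gives $|\mathbf D^{1/2}\delta\mathbf u|_\infty\le2\chi\sqrt{2\mu}$. In each component it follows that

$$|\delta s/s|\le4\chi,\qquad |\delta v/v|\le1+4\chi,\qquad |\delta s\,\delta v|\le2\mu(1+4\chi)^2 .$$

After a step of length $\tau$, the complementarity product is $(1-\tau)sv+\tau\mu/2+\tau^2\delta s\,\delta v$. For $\tau\le\frac18(1+4\chi)^{-2}$ the last term has modulus at most $\tau\mu/4$. The product therefore lies between $\frac12(1-\tau/2)\mu$ and $2(1-\tau/2)\mu$, and both factors stay positive by continuity. Backtracking loses at most a factor of two. ∎

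The trivial bound $\chi\le\sqrt N$ gives the classical $O(N)$ steps per digit. We improve it in Lemma 6.1.

## 4. The modulation estimate

For $k\in\mathbb Z^d$ let $\mathbf E_k=\operatorname{diag}(e^{2\pi \mathrm i\,k\cdot x_i})$. In this section we bound $\|\mathbf E_k\|_{\mathbf H}$, allowing complex vectors and functions. We first remove the transport and truncate the coefficients. We then commute a plane wave through the solution operator, which produces a differential operator of high order. Finally, we control that operator by the observed values alone.

### 4.1. Lagrangian coordinates

Let $X_t$ be the flow of $b$, and put $F_t(x)=\exp(-\int_0^tc(X_{t'}(x),t')\,dt')$. Write $y(X_t(x),t)=F_t(x)z(x,t)$. Then $z(\cdot,0)=u$ and

$$\partial_tz=\kappa L(t)z,\qquad L=\nabla\cdot a_0\nabla+b_0\cdot\nabla+c_0, \tag{4.1}$$

where $a_0=(DX_t)^{-1}(a\circ X_t)(DX_t)^{-T}\ge C^{-1}I$. The new coefficients do not depend on $\kappa$. By the regularity of flows, they are bounded and holomorphic in a fixed strip in the analytic case, and bounded in $C^{2d+3+\gamma}$ otherwise.

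Let $Z(t,t')$ be the propagator of (4.1), and let $\omega_t=X_t^{-1}(\omega)$. Then

$$\|\mathbf K\mathbf u\|^2=\int\!\!\int_{\omega_t}|Z(t,0)\iota\mathbf u|^2\,F_t^2\det DX_t\;dx\,d\nu(t),\qquad C^{-1}\le F_t^2\det DX_t\le C. \tag{4.2}$$

Since $X_t$ and its inverse are bounded in $C^2$, the sets $\omega_t$ satisfy the cone condition with radius $\sigma/C$ and half-angle $1/C$.

Let $n$ be a large integer. Truncate the Fourier series of $a_0,b_0,c_0$ to $|k|_\infty\le n$, and call the resulting operator and propagator $\tilde L$ and $\tilde Z$. Each coefficient $g$ of $L$ or $\tilde L$ satisfies $\sum_k(1+|k|)^{d+3}|\hat g(k)|\le C$. Let $\eta$ be $2^{-n}$ plus the largest truncation error in $C^{d+3}$. Then $\eta\le Ce^{-n/C}$ in the analytic case and $\eta\le Cn^{-\gamma}$ otherwise. We take

$$n=\lceil C_1\Lambda\rceil .$$

The constants in the estimates below do not depend on $n$, so $C_1$ can be chosen last. We choose it so large that $n$ exceeds any required constant and **each of the finitely many quantities $C\eta$ below is at most $\beta/16$**. In particular, $\tilde L$ is uniformly elliptic.

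Put $\|v\|_{j,\sigma}^2=\sum_k(1+\sigma^2|k|^2)^j|\hat v(k)|^2$. Condition 2.1[c] and the Sobolev inequality on cubes of side about $\sigma$ give $\sum_iw_i|v(x_i)|^2\le C\|v\|_{d,\sigma}^2$. By duality,

$$\|\iota\mathbf u\|_{-d,\sigma}\le C|\mathbf u| . \tag{4.3}$$

**Lemma 4.1.**

(a) *Let $\rho\ge0$. Any matrix obtained from $\mathbf G$ by keeping some entries with $\operatorname{dist}(x_i,x_{i'})\ge\rho$, and setting the rest to zero, has norm at most $Ce^{-\rho^2/(C\kappa)}$. In particular, $\beta\mathbf I\le\mathbf H\le C\mathbf I$.*

(b) *For $1/M\le t\le1$ we have $\|(Z(t,0)-\tilde Z(t,0))\iota\mathbf u\|\le C\eta|\mathbf u|$.*

*Proof.* (a) We use Aronson's Gaussian upper bound [4] for uniformly parabolic divergence-form equations with bounded coefficients, in the time variable $\kappa t$. It bounds the fundamental solution of (4.1) on $\mathbb R^d$ by $C(\kappa t)^{-d/2}e^{-|x-x'|^2/(C\kappa t)}$. Periodizing and using (4.2), we obtain

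$$|G_{ii'}|\le C\sqrt{w_iw_{i'}}\,\sigma^{-d}e^{-\operatorname{dist}(x_i,x_{i'})^2/(C\kappa)} .$$

Now apply the Schur test with the vector $(\sqrt{w_i})$, and use Condition 2.1[c].

(b) The usual energy estimates for (4.1) and its adjoint give

$$\|Z(t,t')v\|_{j',\sigma}\le C(t-t')^{-(j'-j)/2}\|v\|_{j,\sigma}$$

for integers $-d-2\le j\le j'\le2$, and likewise for $\tilde Z$. The constant is independent of $\kappa$, because the dilation $x\mapsto x/\sigma$ removes $\kappa$ without increasing any coefficient bound. In the same norms, $\kappa(L-\tilde L)$ maps index $j+2$ to index $j$ with norm at most $C\eta$, for $-d-2\le j\le0$. Duhamel's formula reads

$$Z(t,0)-\tilde Z(t,0)=\int_0^tZ(t,t')\,\kappa(L-\tilde L)(t')\,\tilde Z(t',0)\,dt' .$$

For $t'\le t/2$ use the chain of indices $-d\to-d\to-d-2\to0$. For $t'>t/2$ use $-d\to2\to0\to0$. Conclude with (4.3). ∎

### 4.2. Commuting a plane wave through the evolution

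Set $r=\sigma/n$ and $\delta=r/(8\pi d)$. For real $\rho$ let $\|v\|_{(\rho)}^2=\sum_ke^{2\rho|k|_1}|\hat v(k)|^2$. The inequality $x^j\le j!\,e^x$ and (4.3) give

$$\|\partial^\alpha v\|_{(\rho-r)}\le\alpha!\,(2\pi/r)^{|\alpha|}\|v\|_{(\rho)},\qquad \|\iota\mathbf u\|_{(-r)}\le Cn^d|\mathbf u| . \tag{4.4}$$

**Lemma 4.2.** *Let $\rho$ be affine on $[t_1,t_2]\subset[0,1]$, with $|\rho|\le2r$ and $|\rho'|\le2Mr$. Then*

$$\|\tilde Z(t_2,t_1)v\|_{(\rho(t_2))}\le C\|v\|_{(\rho(t_1))}.$$

*Proof.* Let $W$ be the Fourier multiplier $e^{\rho(t)|k|_1}$. Since $rn\le1$, each coefficient $g$ of $\tilde L$, acting by multiplication, satisfies

$$\|WgW^{-1}-g\|\le\sum_{|k|_\infty\le n}|\hat g(k)|\,(e^{2r|k|_1}-1)\le Cr .$$

Let $z$ be a Fourier–Galerkin approximation of the solution, and put $\zeta=Wz$. Then

$$\tfrac12\tfrac{d}{dt}\|\zeta\|^2\le-\kappa(C^{-1}-Cr)\|\nabla\zeta\|^2+C(r+\kappa)\|\nabla\zeta\|\,\|\zeta\|+C\|\zeta\|^2\le C\|\zeta\|^2 ,$$

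because $r\le1/n$ is small and $r+\kappa\le2\sqrt\kappa$. Apply Gronwall's inequality and pass to the limit. ∎

A function with $\|v\|_{(r)}<\infty$ is holomorphic for $|\operatorname{Im}x|_\infty<r/(2\pi)$. On the ball $B(x,\delta)$ it therefore differs from its Taylor polynomial of degree $n$ at $x$ by at most

$$T_v(x)=\sum_{|\alpha|>n}|\partial^\alpha v(x)|\,\delta^{|\alpha|}/\alpha! .$$

By (4.4),

$$\|T_v\|\le\sum_{j>n}(2\pi d\delta/r)^j\|v\|_{(r)}\le4^{-n}\|v\|_{(r)} . \tag{4.5}$$

**Lemma 4.3.** *For $|\alpha|\le n$,*

$$\|\partial^\alpha v\|_{L^2(\omega_t)}\le Cn^d\,(Cn^3/\sigma)^{|\alpha|}\big(\|v\|_{L^2(\omega_t)}+4^{-n}\|v\|_{(r)}\big).$$

*Proof.* Let $x\in\omega_t$, and let $V\subset\omega_t$ be a cone with vertex $x$, radius $\delta$ and half-angle $1/C$. Let $q$ be the Taylor polynomial of $v$ of degree $n$ at $x$.

Markov's inequality for convex bodies [18] bounds the gradient of a real polynomial of degree $n$ by $4n^2/\operatorname{width}(V)$ times its maximum modulus on $V$. Thus

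$$\|\nabla q\|_{L^\infty(V)}\le Cn^2\delta^{-1}\|q\|_{L^\infty(V)}.$$

In particular, $|q|$ is at least half its maximum on a copy of $V$ shrunk by the factor $1/(Cn^2)$ towards a maximum point. Hence $\|q\|_{L^\infty(V)}\le Cn^d\delta^{-d/2}\|q\|_{L^2(V)}$. Since $\partial^\alpha v(x)=\partial^\alpha q(x)$, repeated use of Markov's inequality yields

$$|\partial^\alpha v(x)|\le Cn^d(Cn^2/\delta)^{|\alpha|}\big(\delta^{-d/2}\|v\|_{L^2(\omega_t\cap B(x,\delta))}+T_v(x)\big).$$

Take the $L^2(\omega_t)$-norm in $x$, and use Fubini's theorem and (4.5). ∎

**Proposition 4.4.** *There is a constant $C_2\ge1$ with the following property. Put $R=C_2\sigma n^{d+7}$. If $R\le1$, $|k|_1=1$ and $1/M\le t\le1$, then*

$$\|\tilde Z(t,0)\iota\mathbf E_k\mathbf u\|_{L^2(\omega_t)}\le\big(1+\tfrac R2\big)\|\tilde Z(t,0)\iota\mathbf u\|_{L^2(\omega_t)}+\tfrac R2\sqrt\beta\,|\mathbf u| .$$

*Proof.* Let $\psi=e^{2\pi\mathrm i\,k\cdot x}$, so that $\iota\mathbf E_k\mathbf u=\psi\,\iota\mathbf u$. Define differential operators

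$$P_0=\psi,\qquad P_{j+1}(t)=\int_0^t[\tilde L(t'),P_j(t')]\,dt' .$$

Each commutator raises the order by at most one, so $P_j$ has order at most $j$. For $j\le n+1$ its coefficients are trigonometric polynomials of degree at most $1+jn\le2n^2$ in each variable.

We first bound these coefficients. For $P=\sum_\alpha g_\alpha\partial^\alpha$ put $[\![P]\!]_\xi=\sum_{\alpha,l}|\hat g_\alpha(l)|\,\xi^{|\alpha|}$. If the coefficients of $Q$ have degree at most $B$, the Leibniz rule gives

$$[\![PQ]\!]_\xi\le[\![P]\!]_{\xi+2\pi B}\,[\![Q]\!]_\xi .$$

Take $\xi=4\pi n^2$. For $j\le n$,

$$[\![\,[\tilde L,P_j]\,]\!]_\xi\le\Big([\![\tilde L]\!]_{2\xi}+\big(1+\tfrac1{2n}\big)^j[\![\tilde L]\!]_\xi\Big)[\![P_j]\!]_\xi\le Cn^4[\![P_j]\!]_\xi .$$

By induction, and since $\xi\ge1$,

$$[\![P_j]\!]_1\le(Cn^4)^j\quad(j\le n),\qquad [\![\,[\tilde L,P_n]\,]\!]_1\le(Cn^4)^{n+1}. \tag{4.6}$$

The operator $P=\sum_{j=0}^n\kappa^jP_j$ satisfies $P(0)=\psi$ and $\partial_tP-\kappa[\tilde L,P]=-\kappa^{n+1}[\tilde L,P_n]$. Differentiating $\tilde Z(t,t')P(t')\tilde Z(t',0)$ with respect to $t'$ and integrating gives

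$$\tilde Z(t,0)\psi=P(t)\tilde Z(t,0)+\kappa^{n+1}\int_0^t\tilde Z(t,t')\,[\tilde L,P_n](t')\,\tilde Z(t',0)\,dt' . \tag{4.7}$$

Apply (4.7) to $\iota\mathbf u$, and let $\rho(t')=r(2t'/t-1)$. Lemma 4.2 and (4.4) give

$$\|\tilde Z(t',0)\iota\mathbf u\|_{(\rho(t'))}\le Cn^d|\mathbf u| . \tag{4.8}$$

By (4.4) and (4.6), the commutator in (4.7) maps weight $\rho(t')$ to weight $\rho(t')-r$ with norm at most

$$e^{4dn}\,(Cn^4)^{n+1}\,(2\pi(n+1)/r)^{n+1}.$$

The factor $e^{4dn}$ accounts for the frequency shifts caused by its coefficients. The weight $\rho-r$ vanishes at time $t$. A second use of Lemma 4.2 therefore bounds the $L^2$-norm of the remainder in (4.7) by $(C\sigma n^6)^{n+1}|\mathbf u|$.

For the main term let $v=\tilde Z(t,0)\iota\mathbf u$. By (4.8), $4^{-n}\|v\|_{(r)}\le C\eta|\mathbf u|\le\sqrt\beta|\mathbf u|$. We have $|P_0v|=|v|$. For $1\le j\le n$, Lemma 4.3 and (4.6) give

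$$\|\kappa^jP_jv\|_{L^2(\omega_t)}\le Cn^d(C\sigma n^7)^j\big(\|v\|_{L^2(\omega_t)}+\sqrt\beta|\mathbf u|\big).$$

If $C_2$ is large and $R\le1$, the factors $Cn^d(C\sigma n^7)^j$ sum to at most $R/4$. The remainder is then at most $\frac R4\,2^{-n}|\mathbf u|\le\frac R4\sqrt\beta|\mathbf u|$. ∎

**Theorem 4.5.** *Under Condition 2.1, with $R=C_2\sigma n^{d+7}\le C\sigma\Lambda^{d+7}$,*

$$\|\mathbf E_k\|_{\mathbf H}\le C\quad\text{and}\quad\|\mathbf E_k\|_{\mathbf H^{-1}}\le C\qquad\text{whenever }|k|_\infty\le1/R .$$

*Proof.* If $R>1$, only $k=0$ occurs. Otherwise put

$$|\!|\!|\mathbf u|\!|\!|^2=\beta|\mathbf u|^2+\int\|\tilde Z(t,0)\iota\mathbf u\|^2_{L^2(\omega_t)}\,d\nu(t).$$

By (4.2) and Lemma 4.1(b), this norm is uniformly equivalent to $|\mathbf u|_{\mathbf H}$. Proposition 4.4 gives $|\!|\!|\mathbf E_k\mathbf u|\!|\!|\le(1+R)|\!|\!|\mathbf u|\!|\!|$ for $|k|_1=1$. For $|k|_\infty\le1/R$, the matrix $\mathbf E_k$ is a product of at most $d/R$ such factors, and $(1+R)^{d/R}\le e^d$. Finally, taking adjoints shows that $\|\mathbf E_k\|_{\mathbf H^{-1}}=\|\mathbf E_{-k}\|_{\mathbf H}$. ∎

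The point of (4.7) is that the correction terms act on the *observed* state. A bound on the commutator in terms of $|\mathbf u|$ alone would lose a factor $\beta^{-1/2}$.

## 5. The Schwarz preconditioner

### 5.1. Algorithm design

Let $m=\lfloor1/(nR)\rfloor$. If $m\ge4$, cover $\Omega$ by the patches

$$\Omega_j=j/m+[0,3/m)^d,\qquad j\in(\mathbb Z/m\mathbb Z)^d,$$

and note that $1/m\ge\sigma n$. If $m\le3$, use the single patch $\Omega$. In both cases a patch has side at most $4nR\le C\sigma n^{d+8}$, and each node lies in at most $3^d$ patches.

Let $\mathcal V_j$ be the space of vectors supported on the $N_j$ nodes in $\Omega_j$. Let $\mathbf G_j,\mathbf H_j,\mathbf D_j$ be the corresponding principal submatrices. We approximate all the $\mathbf H_j$ at once, as follows.

1. Divide $\Omega_j$ into equal cubes of diameter between $\delta/2$ and $\delta$. Let $\mathcal U_j\subset\mathcal V_j$ consist of the vectors $(\sqrt{w_i}\,q(x_i))_{x_i\in\Omega_j}$, where $q$ is a polynomial of degree at most $n$ on each cube. Compute a matrix $\mathbf Q_j$ whose columns are an orthonormal basis of $\mathcal U_j$. It has at most $Cn^p$ columns.
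2. Color the patches with $C$ colors, so that distinct patches of the same color are at least $1/m$ apart.
3. For each color, compute $\mathbf G\sum_{j'}\mathbf Q_{j'}$, where the sum runs over that color and the matrices are padded with zero columns. For $j$ of that color, let $\mathbf C_j$ be the symmetric part of $\mathbf Q_j^T\mathbf G\sum_{j'}\mathbf Q_{j'}$, restricted to the unpadded indices of $\mathbf Q_j$.
4. On $\mathcal V_j$ define $\tilde{\mathbf H}_j=\beta\mathbf I+\mathbf Q_j(\mathbf C_j+\frac\beta8\mathbf I)\mathbf Q_j^T$, kept in factored form.

This setup costs $Cn^p$ mat-vecs and $CNn^p$ operations. It does not depend on the bounds, on $f$ or on $\mathbf D$. The preconditioner for $\mathbf H+\mathbf D$ is

$$\mathbf S_{\mathbf D}=\sum_j(\tilde{\mathbf H}_j+\mathbf D_j)^{-1}, \tag{5.1}$$

where each inverse is taken on $\mathcal V_j$ and extended by zero. There is no coarse space.

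### 5.2. Algorithm analysis

**Lemma 5.1.** *We have $\frac12\mathbf H_j\le\tilde{\mathbf H}_j\le\frac32\mathbf H_j$. Moreover, $\tilde{\mathbf H}_j=\beta\mathbf I+\mathbf Y_j^T\mathbf Y_j$, where $\mathbf Y_j$ has at most $Cn^p$ rows and $\|\mathbf Y_j\|\le C$.*

*Proof.* Let $\mathbf u\in\mathcal V_j$ be orthogonal to $\mathcal U_j$. Let $t\ge1/M$, let $\phi\in L^2(\Omega)$ be real, and put $v=\tilde Z(t,0)^*\phi$. Lemma 4.2 and duality give $\|v\|_{(r)}\le C\|\phi\|$.

On each small cube, let $q$ be the Taylor polynomial of $v$ at a point where $T_v^2$ does not exceed its mean over the cube. The nodes in the cube have total weight at most $M\sigma^d$, which is at most $Cn^d$ times its volume. Hence, by (4.5),

$$|\langle\tilde Z(t,0)\iota\mathbf u,\phi\rangle|=\Big|\sum_i\sqrt{w_i}\,u_i\,(v-q)(x_i)\Big|\le Cn^{d/2}\|T_v\|\,|\mathbf u|\le C\eta\|\phi\|\,|\mathbf u| .$$

Together with Lemma 4.1(b) this gives $\|\mathbf K\mathbf u\|\le C\eta|\mathbf u|$. Since $\|\mathbf K\|\le C$, we conclude that

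$$\|\mathbf G_j-\mathbf Q_j(\mathbf Q_j^T\mathbf G\mathbf Q_j)\mathbf Q_j^T\|\le C\eta\le\beta/16 .$$

By Lemma 4.1(a), the other patches of the same color contribute an error

$$\|\mathbf C_j-\mathbf Q_j^T\mathbf G\mathbf Q_j\|\le C\sum_{l\ge1}l^{d}e^{-l^2n^2/C}\le C\eta\le\beta/16 .$$

Thus $\mathbf C_j+\frac\beta8\mathbf I$ is positive definite, and its Cholesky factorization provides $\mathbf Y_j$. Also $\|\tilde{\mathbf H}_j-\mathbf H_j\|\le\beta/2$, while $\mathbf H_j\ge\beta\mathbf I$. ∎

**Proposition 5.2.** *There are a constant $C_*\ge3^d$ and diagonal matrices $\mathbf\Theta_j\ge0$, with range in $\mathcal V_j$ and $\sum_j\mathbf\Theta_j=\mathbf I$, such that for all $\mathbf u$ and all $\mathbf u_j\in\mathcal V_j$,*

$$\sum_j|\mathbf\Theta_j\mathbf u|^2_{\tilde{\mathbf H}_j}\le C_*|\mathbf u|^2_{\mathbf H},\qquad \Big|\sum_j\mathbf u_j\Big|_{\mathbf H}^2\le C_*\sum_j|\mathbf u_j|^2_{\tilde{\mathbf H}_j}. \tag{5.2}$$

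*Proof.* By Lemma 5.1 it suffices to prove (5.2) with $\mathbf H_j$ in place of $\tilde{\mathbf H}_j$. This is trivial for a single patch, so assume $m\ge4$.

Let $\varphi_\ell$ be the uniform probability density on $[0,\ell]^d$, and set

$$\theta=m^{-d}\,\varphi_{1/m}*\varphi_{1/m}*(\varphi_{1/(mn)})^{*n},\qquad \mathbf\Theta_j=\operatorname{diag}\big(\theta(x_i-j/m)\big).$$

The function $\theta$ is continuous and nonnegative, and vanishes outside $(0,3/m)^d$. Its translates by the points $j/m$ sum to one. We claim that

$$|\hat\theta(k)|\,\|\mathbf E_k\|_{\mathbf H}\le Cm^{-d}\prod_{l=1}^d\min\big(1,(m/k_l)^2\big). \tag{5.3}$$

The first two convolution factors supply the product. For $|k|_\infty\le mn$, Theorem 4.5 bounds $\|\mathbf E_k\|_{\mathbf H}$. For larger $k$, the transform of the last factor has modulus at most $\pi^{-n}$, while $\|\mathbf E_k\|_{\mathbf H}\le C\beta^{-1/2}\le C2^n$. This proves (5.3).

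Grouping the Fourier series of $\theta$ by residues modulo $m$, we obtain

$$\mathbf\Theta_j\mathbf u=\sum_{q\in(\mathbb Z/m\mathbb Z)^d}e^{-2\pi\mathrm i\,q\cdot j/m}\,\mathbf y_q,\qquad \mathbf y_q=\sum_{k\equiv q}\hat\theta(k)\mathbf E_k\mathbf u .$$

By (5.3), $|\mathbf y_q|_{\mathbf H}\le Cm^{-d}|\mathbf u|_{\mathbf H}$. The discrete Parseval identity now gives

$$\sum_j|\mathbf\Theta_j\mathbf u|_{\mathbf H}^2=m^d\sum_q|\mathbf y_q|^2_{\mathbf H}\le C|\mathbf u|_{\mathbf H}^2 .$$

The same argument proves this inequality with $\mathbf H^{-1}$ in place of $\mathbf H$. Each patch meets at most $5^d$ patches, so for any $\mathbf v$,

$$\Big|\mathbf v^*\sum_j\mathbf u_j\Big|\le\sum_{\Omega_j\cap\Omega_{j'}\ne\emptyset}|\mathbf\Theta_{j'}\mathbf v|_{\mathbf H^{-1}}|\mathbf u_j|_{\mathbf H}\le C|\mathbf v|_{\mathbf H^{-1}}\Big(\sum_j|\mathbf u_j|_{\mathbf H}^2\Big)^{1/2}.$$

Taking $\mathbf v=\mathbf H\sum_j\mathbf u_j$ gives the second inequality. ∎

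**Theorem 5.3.** *Under Condition 2.1, every diagonal matrix $\mathbf D\ge0$ satisfies*

$$C_*^{-1}(\mathbf H+\mathbf D)^{-1}\le\mathbf S_{\mathbf D}\le C_*(\mathbf H+\mathbf D)^{-1},$$

*where $C_*$ is independent of $N$, $\kappa$, $\beta$ and $\mathbf D$. A single setup costs $C\Lambda^p$ mat-vecs and $CN\Lambda^p$ operations. Afterwards, for any $\mathbf D$, applying $\mathbf S_{\mathbf D}$ costs $CN\Lambda^p$ operations and no mat-vec.*

*Proof.* Node by node we have $\sum_j|\mathbf\Theta_j\mathbf u|_{\mathbf D}^2\le|\mathbf u|_{\mathbf D}^2$ and $|\sum_j\mathbf u_j|_{\mathbf D}^2\le3^d\sum_j|\mathbf u_j|_{\mathbf D}^2$. Hence (5.2) remains true after adding $\mathbf D$ to all the matrices. The spectral bounds follow from the additive Schwarz identity [17]

$$\mathbf u^T\mathbf S_{\mathbf D}^{-1}\mathbf u=\min\Big\{\sum_j|\mathbf u_j|^2_{\tilde{\mathbf H}_j+\mathbf D_j}:\ \mathbf u_j\in\mathcal V_j,\ \sum_j\mathbf u_j=\mathbf u\Big\}.$$

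Each matrix $\tilde{\mathbf H}_j+\mathbf D_j$ is a positive diagonal matrix plus $\mathbf Y_j^T\mathbf Y_j$. The Woodbury formula applies its inverse in $CN_jn^p$ operations, and $\sum_jN_j\le3^dN$. ∎

The matrices $\mathbf\Theta_j$ do not enlarge supports. The same proof therefore applies to every principal submatrix of $\mathbf H$, and so to the systems of active-set methods.

## 6. Applications to the constrained problem

### 6.1. The number of Newton steps

Recall that $N_\sigma$ is the largest number of nodes in a cube of side $\sigma$.

**Lemma 6.1.** *We have $\chi^2\le C\max_jN_j\le CN_\sigma\Lambda^p$.*

*Proof.* The second inequality follows from the size of the patches. For a single patch the first is the bound $\chi\le\sqrt N$, so assume $m\ge4$. Put $\mathbf A=\mathbf H+\mathbf D$ and $\mathbf\Pi=\mathbf D^{1/2}\mathbf A^{-1}\mathbf D^{1/2}$.

For $l\ge0$, let $\mathbf A_l$ be $\mathbf A$ with all entries at distance greater than $(l+1)/m$ deleted. By Lemma 4.1(a),

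$$\|\mathbf A-\mathbf A_l\|\le Ce^{-(l+1)^2n^2/C}\le C\eta\,2^{-l}\le2^{-l-1}\beta .$$

Thus $\frac12\mathbf A\le\mathbf A_l\le\frac32\mathbf A$ and $\|\mathbf A^{1/2}(\mathbf A^{-1}-\mathbf A_l^{-1})\mathbf A^{1/2}\|\le2^{-l}$.

Put $\mathbf S=\mathbf S_{\mathbf D}/(2C_*)$ and $\mathbf B_l=\sum_{0\le i<l}(\mathbf I-\mathbf S\mathbf A_l)^i\mathbf S$. Then $\mathbf A_l^{-1}-\mathbf B_l=(\mathbf I-\mathbf S\mathbf A_l)^l\mathbf A_l^{-1}$. By Theorem 5.3,

$$\|\mathbf A_l^{1/2}(\mathbf A_l^{-1}-\mathbf B_l)\mathbf A_l^{1/2}\|\le q^l,\qquad q=1-1/(4C_*^2).$$

Since $\mathbf D\le\mathbf A$, the matrices $\mathbf\Pi_l=\mathbf D^{1/2}\mathbf B_l\mathbf D^{1/2}$ satisfy $\mathbf\Pi_0=0$ and $\|\mathbf\Pi-\mathbf\Pi_l\|\le Cq^l$. Moreover, $\mathbf\Pi_l$ couples only nodes at distance at most $Cl^2/m$.

Each row of $\mathbf\Pi_{l+1}-\mathbf\Pi_l$ therefore has Euclidean norm at most $Cq^l$, and at most $C(l+1)^{2d}\max_jN_j$ nonzero entries. By the Cauchy–Schwarz inequality,

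$$\|\mathbf\Pi\|_\infty\le C\,(\max_jN_j)^{1/2}\sum_{l\ge0}(l+1)^dq^l\le C\,(\max_jN_j)^{1/2}.\qquad∎$$

Lemmas 3.1 and 6.1 together prove the following.

**Theorem 6.2.** *Assume Condition 2.1 and finite bounds $\underline{\mathbf u}<\overline{\mathbf u}$, and let $0<\varepsilon\le\frac12$. Started anywhere in $\mathcal N(\mu_0)$, Algorithm 1 with exact Newton directions reaches $\mu\le\varepsilon\mu_0$ within*

$$CN_\sigma\Lambda^p\log(1/\varepsilon)$$

*steps.*

For analytic coefficients and a uniform grid with $h\approx\sigma/\log(4/\beta)$, the number of steps per digit is polylogarithmic in $1/\beta$ and independent of $N$. No strict complementarity or regularity of the active set is needed.

### 6.2. A solver with work linear in the number of unknowns

The factor $N_\sigma$ grows under mesh refinement. We remove it by applying the splitting directly to the constrained problem.

**Algorithm 2:** *One step from an admissible $\mathbf u$.*

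1. Compute $\mathbf g=\mathbf H\mathbf u-\mathbf K^*f$.
2. For each $j$, let $\mathcal B_j=\{\mathbf e\in\mathcal V_j:\underline{\mathbf u}\le\mathbf u+\mathbf e\le\overline{\mathbf u}\}$ and $q_j(\mathbf e)=\mathbf g^T\mathbf e+\frac12|\mathbf e|^2_{\tilde{\mathbf H}_j}$. Find $\mathbf e_j\in\mathcal B_j$ with $q_j(\mathbf e_j)\le\frac12\min_{\mathcal B_j}q_j$.
3. Set $\mathbf u^+=\mathbf u+C_*^{-1}\sum_j\mathbf e_j$.

**Theorem 6.3.** *Assume Condition 2.1, and let the bounds be arbitrary, possibly infinite. Let $\mathbf u^0$ be admissible and $0<\varepsilon\le\frac12$. The setup of Section 5.1, followed by repeated steps of Algorithm 2, produces an admissible $\mathbf u$ with*

$$J(\mathbf u)-J(\widehat{\mathbf u})\le\varepsilon\big(J(\mathbf u^0)-J(\widehat{\mathbf u})\big)$$

*using at most*

$$C\big(\Lambda^p+\log(1/\varepsilon)\big)\ \text{mat-vecs}\qquad\text{and}\qquad CN\Lambda^p\log(1/\varepsilon)\ \text{operations}.$$

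*The constant is independent of $N$, $\kappa$, $\beta$, $f$ and the bounds.*

*Proof.* Let $\tau=1/C_*$. Each node lies in at most $3^d\le C_*$ patches, so $\mathbf u^+$ is admissible by convexity. Put $\mathbf e=\widehat{\mathbf u}-\mathbf u$. Then $\tau\mathbf\Theta_j\mathbf e\in\mathcal B_j$. Using in turn the second inequality of (5.2), the choice of $\mathbf e_j$, and the first inequality of (5.2), we find

$$J(\mathbf u^+)-J(\mathbf u)\le\tau\sum_jq_j(\mathbf e_j)\le\frac\tau2\sum_jq_j(\tau\mathbf\Theta_j\mathbf e)\le\frac{\tau^2}2\Big(\mathbf g^T\mathbf e+\tfrac12|\mathbf e|_{\mathbf H}^2\Big).$$

The last bracket equals $J(\widehat{\mathbf u})-J(\mathbf u)$. Each step therefore multiplies the gap by at most $1-\tau^2/2$, and it uses one mat-vec. By Lemmas 5.1 and A.1, the local problem on $\Omega_j$ costs $CN_jn^p$ operations. ∎

The theorem also covers the unregularized problem. Suppose that the coefficients are analytic, the unscaled bounds lie in $[-1,1]$, and $\|f\|\le1$. Then $|\mathbf u|\le1$ on the box and the initial gap is at most $C$. Taking $\beta=\varepsilon$ minimizes $\frac12\|\mathbf K\mathbf u-f\|^2$ over the box up to an additive error $\varepsilon$, with $O(\log^p(4/\varepsilon))$ mat-vecs and $O(N\log^p(4/\varepsilon))$ operations.

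### 6.3. Scope of the results

*Numerical forward solvers.* Theorem 4.5 holds for any $\mathbf K_h$ with $\|\mathbf K_h-\mathbf K\|\le\sqrt\beta$, because the two energy norms are then equivalent. If $\|\mathbf K_h-\mathbf K\|\le\beta\sigma^{d/2}/C$ with $C$ large, Theorems 5.3 and 6.3 hold for $\mathbf K_h$ as well. Indeed, the probing matrices have norm at most $\sigma^{-d/2}$, so the matrices $\mathbf C_j$ change by only a small multiple of $\beta$. Less accurate discretizations are not covered.

*Point sensors.* Theorem 4.5 fails if observations on a set with the cone property are replaced by point values. Take the heat equation in one dimension with $1/\sigma\in8\mathbb N$, nodes $i\sigma$, weights $\sigma$, and $\|\mathcal Ku\|^2=\sigma\sum_j|y((4j+2)\sigma,1)|^2$. Let $\mathbf u$ equal $(-1)^j$ at the nodes $4j\sigma$ and vanish elsewhere. Summing the Gaussians gives

$$\|\mathbf K\mathbf E_k\mathbf u\|=\frac{|\mathbf u|}{\sqrt\pi}\Big|\sum_{l\ge0}(-1)^le^{-(2l+1)^2}\sin\big((2l+1)4\pi k\sigma\big)\Big|\ge\tfrac15|\sin(4\pi k\sigma)|\,|\mathbf u| .$$

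Since $\mathbf K\mathbf u=0$, it follows that $\|\mathbf E_k\|_{\mathbf H}\ge|\sin(4\pi k\sigma)|/(5\sqrt\beta)$.

*Other limitations.* Physical boundaries are not treated. The constants depend on the stretching by the flow, and the exponents $p$ are large and have not been optimized. The results are complexity bounds, and we have not tested the algorithms numerically.

## Appendix A. A fact about low-rank quadratic programs

**Lemma A.1.** *Let $\mathcal B\subset\mathbb R^{N'}$ be a box containing $0$. Let $\mathbf Y$ have $k\le N'$ rows, and put*

$$q(\mathbf e)=\mathbf g^T\mathbf e+\tfrac\beta2|\mathbf e|^2+\tfrac12|\mathbf Y\mathbf e|^2 .$$

*Given $\ell\ge1+\|\mathbf Y\|^2/\beta$, one can find $\mathbf e\in\mathcal B$ with $q(\mathbf e)\le\frac12\min_{\mathcal B}q$ in $O(N'k^3\log(2\ell))$ operations.*

*Proof.* For $\mathbf z\in\mathbb R^k$ define

$$\Phi(\mathbf z)=\tfrac12|\mathbf z|^2-\min_{\mathbf e\in\mathcal B}\big\{(\mathbf g+\mathbf Y^T\mathbf z)^T\mathbf e+\tfrac\beta2|\mathbf e|^2\big\}.$$

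The inner minimizer $\mathbf e(\mathbf z)$ is the projection of $-(\mathbf g+\mathbf Y^T\mathbf z)/\beta$ onto $\mathcal B$. The function $\Phi$ is strongly convex with modulus one, and $\nabla\Phi(\mathbf z)=\mathbf z-\mathbf Y\mathbf e(\mathbf z)$ is $\ell$-Lipschitz. Direct calculation gives

$$\min_{\mathcal B}q\ge-\Phi(\mathbf z),\qquad q(\mathbf e(\mathbf z))=-\Phi(\mathbf z)+\tfrac12|\nabla\Phi(\mathbf z)|^2 .$$

Let $\mathbf z^*$ minimize $\Phi$. Since $0\in\mathcal B$, we obtain $\min_{\mathcal B}q=-\Phi(\mathbf z^*)\le-\frac12|\mathbf z^*|^2$. It therefore suffices to find $\mathbf z$ with $|\nabla\Phi(\mathbf z)|^2\le\frac12|\mathbf z^*|^2$.

Put $\rho=|\nabla\Phi(0)|$, so that $\rho/\ell\le|\mathbf z^*|\le\rho$. If $\rho=0$, take $\mathbf z=0$. Otherwise, since $|\nabla\Phi|^2\le2\ell(\Phi-\min\Phi)$, it is enough to reach $\Phi(\mathbf z)-\min\Phi\le\rho^2/(4\ell^3)$.

The oscillation of $\Phi$ on the ball $|\mathbf z|\le\rho$ is at most $2\ell\rho^2$. The ellipsoid method minimizes a convex function on a ball in $\mathbb R^k$, up to a fraction $\epsilon$ of its oscillation, in $O(k^2\log(2/\epsilon))$ steps [5]. For $k=1$ it is bisection. Take $\epsilon=1/(8\ell^4)$. Each step costs $O(N'k)$ operations. ∎
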